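# Decomposition of Nonconvex Problems with One Coupling Constraint in a Logarithmic Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex separable problem with one coupling constraint can be coordinated by bisection on a price. We show that equally fast coordination is possible without convexity, provided each subsystem can carry out global searches on its own data. For scalar variables with bounds, one linear constraint, and arbitrary continuously differentiable costs, our method converges linearly to a Kuhn–Tucker point. The convergence ratio is an absolute constant, and no second-order condition or initial estimate is needed. For arbitrary costs on the integers, the method allocates $b$ units in a locally optimal way in $O(\log b)$ rounds, however many subsystems there are. Approximate stationarity results are obtained for vector subsystems with one nonlinear constraint, and for submodular constraints. With two resources, the integer problem requires a power of $b$ bits from every deterministic method.

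**Key Words.** Decomposition methods, nonconvex resource allocation, convexification, global linear convergence, communication complexity.

## 1. Introduction

Consider $n\ge 2$ subsystems that share a resource according to the problem

$$\text{minimize}\quad\sum_{i=1}^n f_i(x_i),\qquad\text{subject to}\quad\sum_{i=1}^n x_i=b,\quad 0\le x_i\le u_i, \tag{1}$$

where $0<b\le\sum_i u_i<\infty$. The cost $f_i$ is known only to subsystem $i$. A decomposition method works in *rounds*, in each of which a coordinator sends every subsystem a short message and receives a short reply.

In the classical scheme (Ref. 1), the coordinator announces a price $\lambda$, and subsystem $i$ returns a minimizer of $f_i(x_i)-\lambda x_i$. For convex costs, bisection on $\lambda$ gives a number of rounds that is logarithmic in the accuracy. The convex integer problem has similarly fast algorithms (Refs. 2–4). For nonconvex costs, there may be no price at which the replies add up to $b$. Estimates of the duality gap (Refs. 5, 6) bound the resulting loss, but do not produce a stationary point.

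Bertsekas (Ref. 7) made price coordination applicable to nonconvex problems by adding the separable term $|x-y|^2/2c$ and updating $y$ in an outer iteration. His analysis assumes second-order sufficiency conditions, and it exposes a conflict. A small $c$ is needed for convexity, while the guarantees of a wide region of convergence and a good rate need a large $c$. Later methods have good local rates under similar conditions (Refs. 8, 9), or converge from arbitrary starting points (Refs. 10–13). For general nonconvex costs, the global bounds known to us for reaching accuracy $\epsilon$ grow as a power of $1/\epsilon$.

This paper shows that, for one coupling constraint, the conflict can be removed entirely. We convexify in a different way, by replacing the marginal cost $f_i'$ with its greatest nondecreasing minorant on *half* of the available range:

$$e_i(\theta)=\min\{f_i'(t)\mid\theta\le t\le b/2\}.$$

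The functions $e_i$ yield a price and a tentative allocation of a fixed fraction of the resource. Each subsystem then looks in the other half of the range for an amount that is still available and has a lower marginal cost. If there is none, the tentative allocation is made permanent. If there is one, that amount is made permanent instead. The key fact is that *neither commitment creates a false solution*. The procedure can therefore be repeated on what is left of the resource.

The closest earlier results are those of Moré and Vavasis (Ref. 14) and Vavasis (Ref. 15). They compute local minima of (1) efficiently for concave costs and for indefinite quadratic costs, respectively. In both cases each marginal cost is monotone. Here it may oscillate arbitrarily, and the number of oscillations does not enter the bounds. The use of increasing lower bounds is familiar from the convex scaling method of Ref. 4.

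Communication as a measure of complexity was studied for convex problems in Ref. 16. Babichenko, Dobzinski, and Nisan (Ref. 17) proved that local optimization of a sum of two privately known functions on a three-dimensional grid needs polynomial communication. In the Appendix we adapt their approach to two resources. Thus the integer result cannot hold for general coupling constraints.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of absolute values. A prime denotes differentiation on a scalar function and transposition on a vector. The supremum of an empty set of amounts is zero. Unless stated otherwise, a message holds a bounded number of scalars, which are amounts, marginal costs, or indices.

## 2. Convergence Analysis

We treat problem (1) under either of two assumptions.

**Assumption 2.1 (smooth case).** Each $f_i$ is continuously differentiable on $[0,u_i]$. We put $d_i=f_i'$.

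**Assumption 2.2 (integer case).** The numbers $b$, $u_i$, $x_i$ are integers, and each $f_i$ is an arbitrary real function. We put $d_i(t)=f_i(t)-f_i(t-1)$ and $d_i(0)=-\infty$. All arguments of $d_i$ are integers.

In both cases $d_i(t)=+\infty$ for $t>u_i$. Let $\kappa=0$ in the smooth case and $\kappa=1$ in the integer case.

For $0\le y\le u$ with $\sum_i y_i\le b$, let $P(y)$ be problem (1) with the additional constraint $x\ge y$. A feasible point $x$ of $P(y)$ is called a *solution* of $P(y)$ if

$$d_k(x_k)\le d_j(x_j+\kappa)\qquad\text{whenever } k\ne j,\quad x_k>y_k,\quad x_j<u_j. \tag{2}$$

In the smooth case, these are the Kuhn–Tucker conditions. In the integer case, (2) says that no transfer of one unit lowers the cost, and we call $x$ a *local minimum*. Such a point also minimizes the piecewise linear interpolant of the cost over all feasible real vectors within distance 1 of $x$ in each coordinate. Every global minimum is a solution.

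The method starts with $y=0$ and increases $y$ in *stages* of three rounds each. It stops if the remainder $w=b-\sum_i y_i$ becomes zero. To describe a stage, we move the origin to the current $y$ and shift $f_i$ and $u_i$ accordingly. The current problem is then (1) with $w$ in place of $b$.

Let $v=w/2$ in the smooth case and $v=\lceil w/2\rceil$ in the integer case. For real $\theta\in(0,v]$ and real $\lambda$, define

$$e_i(\theta)=\min\{d_i(t)\mid\theta\le t\le v\},$$

$$s_i^+(\lambda)=\sup\{t\in(0,v]\mid d_i(t)\le\lambda\},\qquad s_i^-(\lambda)=\sup\{t\in(0,v]\mid d_i(t)<\lambda\},$$

and put $\sigma^\pm(\lambda)=\sum_i s_i^\pm(\lambda)$.

*Step 1.* A price $\lambda$ is chosen by one of two rules.

- **Rule R.** The subsystems draw $\theta_i$ independently and uniformly from $(0,v]$ and report $e_i(\theta_i)$. The smallest report is $\lambda$.
- **Rule D.** Subsystem $i$ reports $e_i(\theta)$ at the points $\theta=2^{-q}v$, $q=0,\ldots,\lceil\log_2 n\rceil+1$. Let $\hat s_i(\nu)$ be the largest of these points with $e_i(\theta)\le\nu$, or zero if there is none. Then $\lambda$ is the least $\nu$ with $\sum_i\hat s_i(\nu)\ge v/4$.

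Rule R needs one number from each subsystem. It borrows the idea of estimating a total from a minimum of random draws (Ref. 18). Rule D is deterministic and needs $\lceil\log_2n\rceil+2$ numbers.

*Step 2.* The subsystems report $s_i^\pm(\lambda)$ and their marginal costs at these points. If $\lambda=+\infty$ or $\sigma^-(\lambda)>v$, the stage is *void* and $y$ is unchanged. Otherwise, start from $s=s^-(\lambda)$. For $i=1,\ldots,n$, replace $s_i$ by $s_i^+(\lambda)$ if the current sum of the coordinates is less than $v$. Let $\sigma$ be the final sum.

*Step 3.* Put $\lambda_j=\lambda$ in the smooth case and $\lambda_j=\max_{k\ne j}d_k(s_k)$ in the integer case. Each subsystem $j$ looks for an amount $t$ with

$$s_j<t\le s_j+w-\sigma+\kappa,\qquad d_j(t)<\lambda_j. \tag{3}$$

- **(a)** If no subsystem has such an amount, add $s$ to $y$.
- **(b)** Otherwise, choose one such pair $(j,t)$, add $t$ to $y_j$, and leave the other coordinates of $y$ unchanged.

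Let $y^k$ be the vector of lower bounds after $k$ stages, continued as a constant sequence if the method stops. The main results are the next two propositions. Their proofs are given in Section 3.

**Proposition 2.1.** Let Assumption 2.1 hold.

(i) Under Rule D, the sequence $\{y^k\}$ converges to a Kuhn–Tucker point $x^*$ of (1), and

$$|y^k-x^*|_1\le(7/8)^k\,b\qquad\text{for all }k.$$

Under Rule R, it converges with probability one to a Kuhn–Tucker point $x^*$, and

$$E|y^k-x^*|_1\le(10/11)^k\,b\qquad\text{for all }k.$$

(ii) If the $f_i$ are twice continuously differentiable, then $x^*$ also satisfies the second-order necessary condition

$$\sum_i f_i''(x_i^*)z_i^2\ge0$$

for every $z$ such that $\sum_i z_i=0$ and $z_i=0$ whenever $x_i^*\in\{0,u_i\}$.

**Proposition 2.2.** Let Assumption 2.2 hold. The method stops at a local minimum of (1). The number of stages is at most $8\ln b+1$ under Rule D. Its expected value is at most $11\ln b+12$ under Rule R.

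These bounds involve neither $n$ nor any property of the costs. An inequality $\sum_i x_i\le b$ is handled by adding a subsystem with zero cost. In the smooth case, a constraint $\sum_i h_i(x_i)=b$ with continuous nonvanishing $h_i'$ reduces to (1) by a change of variables.

For vector subsystems and a general nonlinear constraint, consider

$$\text{minimize}\quad\sum_i f_i(\xi_i),\qquad\text{subject to}\quad h(\xi)=\sum_i h_i(\xi_i)=0,\quad\xi_i\in X_i. \tag{4}$$

**Proposition 2.3.** Let each $X_i$ be a nonempty compact convex subset of a Euclidean space. Let $f_i$, $h_i$ be real-valued and continuously differentiable, with $|h_i|\le H$ and $|\nabla f_i|,|\nabla h_i|\le G$ on $X_i$. Let $0<\epsilon<1$. If each subsystem can solve its own minimization problems globally, then $O(\log(n(1+H)/\epsilon))$ rounds under Rule D produce points $\xi_i\in X_i$ and a price $\lambda$ such that

$$[\nabla f_i(\xi_i)-\lambda\nabla h_i(\xi_i)]'(\zeta-\xi_i)\ge-\epsilon G|\zeta-\xi_i|,\qquad\forall i,\ \zeta\in X_i. \tag{5}$$

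Moreover, either $|h(\xi)|\le\epsilon$, or $\xi$ is nearly stationary for the constraint violation:

$$\operatorname{sign}(h(\xi))\,\nabla h_i(\xi_i)'(\zeta-\xi_i)\ge-2\epsilon G|\zeta-\xi_i|,\qquad\forall i,\ \zeta\in X_i. \tag{6}$$

Under Rule R, the same bound holds for the expected number of rounds.

An alternative such as (6) is unavoidable, since (4) is not assumed to be feasible.

A single resource is often subject to many constraints, such as nested budgets or the capacities of a supply network. Let $\rho$ be an integer-valued, nondecreasing, submodular function on the subsets of $I=\{1,\ldots,n\}$, known to the coordinator. Assume $\rho(\emptyset)=0$ and $1\le u_i=\rho(\{i\})\le M$. Write $x(S)=\sum_{i\in S}x_i$, and define

$$Q=\{x\ge0\mid x(S)\le\rho(S),\ \forall S\subset I\},\qquad B=\{x\in Q\mid x(I)=\rho(I)\}.$$

**Proposition 2.4.** For arbitrary costs on the integers, there is a deterministic method that uses $O(n\log^2(nM))$ rounds and finds an integer $x\in B$ and a vector $p\in R^n$ with the following properties. The point $x$ minimizes $p'\zeta$ over $\zeta\in B$, and each $p_i$ lies in the closed interval with endpoints $d_i(x_i)$ and $d_i(x_i+1)$.

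This is a first-order condition, and local minimality is not asserted. Suppose the $f_i'$ are Lipschitz with constant $L$, and apply the proposition to units of size $1/N$, with $N$ an integer. The difference quotients are then within $L/N$ of the derivatives. Hence $O(n\log^2(nMN))$ rounds give $x\in B$ with

$$\sum_i f_i'(x_i)(\zeta_i-x_i)\ge-(L/N)|\zeta-x|_1,\qquad\forall\zeta\in B.$$

The situation changes when there are two resources. Let two subsystems receive bundles $x_1,x_2\in\{0,\ldots,M\}^2$ with $x_1+x_2=(M,M)$. Call an allocation a local minimum if no exchange of at most one unit of each resource lowers $f_1(x_1)+f_2(x_2)$.

**Proposition 2.5.** There is a $\gamma>0$ such that, for infinitely many $M$, every deterministic method that finds a local minimum of the two-resource problem transmits at least $M^\gamma$ bits on some instance. This holds for integer costs of size $O(M^2)$ and with unlimited local computation.

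For one resource and two subsystems with such costs, Proposition 2.2 needs only $O(\log^2M)$ bits.

## 3. Proofs of the Propositions

We begin with the lemma on which the method rests.

**Lemma 3.1.** In a stage that is not void, the new problem is feasible, and the remainder decreases by at least $\min\{v,\sigma^+(\lambda)\}$. Every solution of the new problem is a solution of the old one.

**Proof.** We use the shifted coordinates of the stage. By the definition of $s_i^\pm$, and by continuity in the smooth case, we have $s_i\le u_i$ and

$$d_i(s_i)\le\lambda\quad\text{if }s_i>0,\qquad d_i(t)\ge\lambda\quad\text{if }s_i<t\le v. \tag{7}$$

Each replacement in Step 2 adds at most $v$ to a sum that is less than $v$. Therefore

$$\min\{v,\sigma^+(\lambda)\}\le\sigma<2v.$$

In particular, $\sigma<w$ in the smooth case and $\sigma\le w$ in the integer case. This proves the first assertion in case (a).

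In case (b), we have $\lambda_j\le\lambda$, so (3) and (7) give $v<t\le u_j$. In the smooth case, (3) gives $t\le w$. In the integer case, $\lambda_j>-\infty$ implies $\sigma-s_j\ge1$, and again $t\le w$. This proves the first assertion in case (b).

Now let $x$ solve the new problem. We need to check (2) only for indices $k$ whose lower bound has been raised and is attained by $x_k$.

*Case (a).* Let $x_k=s_k>0$, $j\ne k$, and $x_j<u_j$. Feasibility gives

$$s_j\le x_j\le s_j+w-\sigma.$$

In the integer case, $x_j+1$ lies in the range searched in (3). Hence $d_j(x_j+1)\ge\lambda_j\ge d_k(s_k)$.

In the smooth case, the failure of (3) gives $d_j(x_j)\ge\lambda\ge d_k(s_k)$. When $x_j=s_j$, the first inequality follows by continuity from the right, since $w-\sigma>0$.

*Case (b), smooth.* Let $x_j=t$. Since $d_j(t)<\lambda$, it is enough to prove that

$$d_i(x_i)\ge\lambda\qquad\text{for all }i\ne j\text{ with }x_i<u_i. \tag{8}$$

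Suppose that (8) fails for some $i$. The coordinates other than $x_j$ have sum $w-t<v$, so each is less than $v$. Since $d_i<\lambda$ just to the right of $x_i$, (7) gives $x_i<s_i$.

For $k\notin\{i,j\}$ with $x_k>0$, condition (2) for the new problem gives $d_k(x_k)\le d_i(x_i)<\lambda$. Thus $x_k\le s_k$ by (7), and this also holds when $x_k=0$. Summation yields $w-t<\sigma-s_j$, which contradicts (3).

*Case (b), integer.* Let $x_j=t$, and suppose that $d_i(x_i+1)<d_j(t)$ for some $i\ne j$. Put $z_i=x_i+1$, and $z_k=x_k$ for $k\notin\{i,j\}$. Condition (2) for the new problem, together with $d_k(0)=-\infty$, gives

$$d_k(z_k)\le d_i(x_i+1)<\lambda_j\le\lambda,\qquad\forall k\ne j. \tag{9}$$

The $z_k$ have sum $w-t+1\le w-v\le v$. Hence (7) and (9) imply $z_k\le s_k$ for all $k\ne j$. For an index $k$ attaining the maximum that defines $\lambda_j$, (9) excludes $z_k=s_k$. Summation yields $w-t+1<\sigma-s_j$, which again contradicts (3). □

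**Lemma 3.2.** Under Rule D, every stage decreases the remainder by at least $w/8$. Under Rule R, the expected decrease, given the past, is at least $w/11$.

**Proof.** For $0<\theta\le v$,

$$e_i(\theta)\le\nu\quad\text{iff}\quad\theta\le s_i^+(\nu). \tag{10}$$

The function $\sigma^+$ is therefore nondecreasing and right-continuous. Its left limit is $\sigma^-$. It vanishes for sufficiently negative $\nu$, and for large $\nu$ it equals $\sum_i\min\{v,u_i\}\ge v$.

Under Rule D, (10) gives

$$\hat s_i(\nu)\le s_i^+(\nu)\le2\hat s_i(\nu)+v/2n.$$

It follows that $\sum_i\hat s_i(\nu)\ge v/4$ for large $\nu$, so $\lambda$ is finite, and that $\sigma^+(\lambda)\ge v/4$. For $\nu<\lambda$ we obtain $\sigma^+(\nu)<v$, so $\sigma^-(\lambda)\le v$. The stage is not void, and Lemma 3.1 gives a decrease of at least $v/4\ge w/8$.

Consider Rule R. For $0<a\le v$, let $\nu(a)$ be the least $\nu$ with $\sigma^+(\nu)\ge a$. Then $\sigma^-(\nu(a))\le a$. From (10),

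$$\Pr\{\lambda<\nu(a)\}\le\sigma^-(\nu(a))/v\le a/v,$$

$$\Pr\{\lambda>\nu(v)\}=\prod_i\bigl[1-s_i^+(\nu(v))/v\bigr]\le\exp(-1).$$

If $\nu(a)\le\lambda\le\nu(v)$, the stage is not void and the decrease is at least $a$. With $\eta=1-\exp(-1)$, the expected decrease is therefore at least

$$\int_0^{\eta v}(\eta-a/v)\,da=\eta^2v/2\ge\eta^2w/4>w/11.\qquad\square$$

Let $w_k$ be the remainder after $k$ stages. By Lemma 3.2,

$$w_k\le(7/8)^kb\quad\text{under Rule D},\qquad Ew_k\le(10/11)^kb\quad\text{under Rule R}. \tag{11}$$

**Proof of Proposition 2.1.** (i) The sequence $\{y^k\}$ is nondecreasing and bounded, so it has a limit $x^*$. By (11), $w_k\to0$, with probability one under Rule R. Thus $x^*$ is feasible and $|x^*-y^k|_1=w_k$, which gives the estimates.

Let $x^k$ be a global minimum of $P(y^k)$. By Lemma 3.1, it solves $P(y^l)$ for every $l\le k$, including the original problem. Since $|x^k-y^k|_1=w_k$, we have $x^k\to x^*$. If $x_i^*>0$ and $x_j^*<u_j$, the same inequalities hold at $x^k$ for large $k$. Passing to the limit in (2) shows that $x^*$ is a Kuhn–Tucker point.

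(ii) Fix $k$, and put

$$F=\{i\mid0<x_i^k<u_i\},\qquad W=\{i\in F\mid x_i^k=y_i^k\}.$$

We show that the form $\sum_i f_i''(x_i^k)z_i^2$ is nonnegative for every $z$ that is supported on $F$ and has zero sum. We may assume that $F$ has at least two elements. The numbers $d_i(x_i^k)$, $i\in F$, are all equal.

Let $j\in W$, and consider the last of the first $k$ stages that raised $y_j$. If it ended in case (b), then (8) would give $d_i(x_i^k)\ge\lambda>d_j(x_j^k)$ for the other $i\in F$, which is impossible. So it ended in case (a). Then $d_j(x_j^k)\le\lambda$, while $d_j\ge\lambda$ just to the right of $x_j^k$. Consequently,

$$f_j''(x_j^k)\ge0,\qquad\forall j\in W. \tag{12}$$

If $z_j\ge0$ on $W$, then $z$ is a feasible direction for $P(y^k)$ along which the first derivative of the cost vanishes. The form is nonnegative because $x^k$ is a minimum.

For general $z$, change its sign if necessary so that $\sum_{j\in W}z_j\ge0$. Replace the negative entries on $W$ by zero, and scale the positive entries on $W$ by a factor in $[0,1]$ so as to preserve their total. By (12), this does not increase the form, and the previous case applies.

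Finally, every coordinate that is strictly between its bounds at $x^*$ belongs to $F$ for large $k$. The result follows by continuity. □

**Proof of Proposition 2.2.** The remainder is an integer. When it is zero, $y$ is the only feasible point of $P(y)$ and hence solves it. By Lemma 3.1, $y$ is a local minimum of (1).

Under Rule D, (11) gives $w_k<1$ for $k>8\ln b$. Under Rule R, the expected number of stages is

$$\sum_{k\ge0}\Pr\{w_k\ge1\}\le\sum_{k\ge0}\min\{1,(10/11)^kb\}\le11\ln b+12.\qquad\square$$

**Proof of Proposition 2.3.** Put $c=\epsilon^2/n$, $\delta=c\epsilon$, and $N=\lfloor2H/\delta\rfloor+2$. In analogy with the envelope of Ref. 7, but in the space of the resource, define

$$\varphi_i(t)=\min_{\xi_i\in X_i}\bigl\{f_i(\xi_i)+(t-h_i(\xi_i))^2/2c\bigr\}.$$

Apply Proposition 2.2 to the costs $\varphi_i(\delta(x_i-N))$, with $u_i=2N$ and $b=nN$. This takes $O(\log(nN))$ rounds, which is the stated bound.

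Let $x$ be the resulting local minimum and put $t_i=\delta(x_i-N)$, so that $\sum_i t_i=0$. Let $\xi_i$ attain $\varphi_i(t_i)$, and put $\mu_i=(t_i-h_i(\xi_i))/c$. Using the same $\xi_i$ at the neighboring points, we obtain

$$\varphi_i(t_i\pm\delta)\le\varphi_i(t_i)\pm\delta\mu_i+\delta^2/2c.$$

Local minimality now gives

$$\mu_i\le\mu_j+\epsilon\qquad\text{whenever }t_i>-N\delta,\quad t_j<N\delta. \tag{13}$$

For such $i,j$, it follows that $t_i-t_j\le2H+\delta<N\delta$. Since the $t_i$ have zero sum, none of them can equal $\pm N\delta$. Thus (13) holds for all pairs.

Let $\lambda$ be the average of the $\mu_i$. Then

$$|\mu_i-\lambda|\le\epsilon,\qquad h(\xi)=-nc\lambda=-\epsilon^2\lambda.$$

The optimality of $\xi_i$ gives $[\nabla f_i(\xi_i)-\mu_i\nabla h_i(\xi_i)]'(\zeta-\xi_i)\ge0$ for $\zeta\in X_i$, and (5) follows.

If $|\lambda|\le1/\epsilon$, then $|h(\xi)|\le\epsilon$. Otherwise, (5) gives

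$$-\lambda\nabla h_i(\xi_i)'(\zeta-\xi_i)\ge-2G|\zeta-\xi_i|.$$

Division by $|\lambda|$ yields (6), because $h(\xi)$ has the sign of $-\lambda$. □

**Proof of Proposition 2.4.** We first modify the greedy method for convex costs (Ref. 19) so that it may skip units. We then accelerate it by bisection.

Call $(i,t)$, $1\le t\le u_i$, a *unit*. Order the units by $d_i(t)$, breaking ties lexicographically, and denote this order by $\prec$. For integer $y\in Q$, define

$$r_i(y)=\min_{S\ni i}[\rho(S)-y(S)].$$

The unit $(i,t)$ is *open* at $y$ if $y_i<t\le y_i+r_i(y)$. Since $y_i+r_i(y)$ does not increase when $y$ increases, a unit that has closed never reopens.

Subsystem $i$ is *saturated* if $r_i(y)=0$. A set $S$ is *tight* if $y(S)=\rho(S)$. By submodularity, a union of tight sets is tight (Ref. 20), so the saturated subsystems form a tight set.

We maintain an integer vector $y\in Q$ and a level $\omega$, both nondecreasing, such that

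$$(i,y_i)\preceq\omega\ \text{ whenever }y_i>0,\qquad\text{and every open unit is}\succ\omega. \tag{14}$$

Initially $y=0$, and $\omega$ precedes all units.

A *greedy step* takes the least open unit $(j,t)$ and sets $y_j=t$, $\omega=(j,t)$. This preserves $y\in Q$ and (14). Each subsystem $i$ saturated by the step receives the price $p_i=d_j(t)$, and its amount never changes again. If $i=j$, then $p_i=d_i(y_i)$. If $i\ne j$, then $(i,y_i+1)$ was open before the step, so $d_i(y_i)\le p_i\le d_i(y_i+1)$.

The work is divided into phases. At the start of a phase, with state $(y,\omega_0)$, each unsaturated subsystem marks its middle open unit $(i,z_i)$, where $z_i=y_i+\lceil r_i(y)/2\rceil$. If this unit closes, $r_i$ falls to at most half its value.

The units $(i,t)$ with $y_i<t\le z_i$ are the *candidates*. Let $y_i(\omega)$ be the largest $t$ such that $(i,t)$ is a candidate and $(i,t)\preceq\omega$. If there is none, put $y_i(\omega)=y_i$. Call $\omega$ *good* if:

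- $y(\omega)\in Q$;
- all marked units are open at $y(\omega)$;
- every unit open at $y(\omega)$ is $\succ\omega$.

For good $\omega$, the state $(y(\omega),\omega)$ satisfies (14) and has no newly saturated subsystem.

Goodness can be tested in two rounds. The coordinator collects $y(\omega)$, checks membership in $Q$, distributes the numbers $r_i(y(\omega))$, and collects the least open unit of each subsystem.

The level $\omega_0$ is good, and the greatest candidate is not. By bisection we find a good level $\omega$ for which the next candidate $\omega^+$ is not good. No monotonicity of goodness is needed for this.

To choose a trial level, let each subsystem report the number and a median of its candidates strictly between the two current levels. A weighted median of these medians removes at least a quarter of the remaining candidates, whatever the outcome of the test. Thus the bisection takes $O(\log(nM))$ rounds.

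We finish the phase by moving to $(y(\omega),\omega)$ and taking one greedy step, with least open unit $\tau\succ\omega$. This step closes a marked unit:

- If $\tau\prec\omega^+$, then $\tau$ is not a candidate. It lies beyond the mark of its subsystem, and the step closes that mark.
- If $\tau=\omega^+$, the step leads to $y(\omega^+)\in Q$, and (14) holds there. Since $\omega^+$ is not good, some mark has closed.
- If $\tau\succ\omega^+$, then $\omega^+$ is not open at $y(\omega)$. As the marks are open, this means that $y(\omega^+)=y(\omega)$. Then $\omega^+$ would be good, so this case does not occur.

Every phase therefore at least halves some positive integer $r_i$. After at most $n(\log_2M+1)$ phases all subsystems are saturated, and the final vector $x$ belongs to $B$.

The prices were assigned in nondecreasing order, so every set $S_a=\{i\mid p_i\le a\}$ is tight at $x$. For $\zeta\in B$, we conclude that

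$$p'(\zeta-x)=\int_{\min p_i}^{\max p_i}[x(S_a)-\zeta(S_a)]\,da\ge0.\qquad\square$$

Proposition 2.5 is proved in the Appendix.

## 4. Computational Aspects and Examples

**Work within a Subsystem.** In Propositions 2.1 and 2.2, a subsystem does only two kinds of search. It minimizes $d_i$ over an interval, or it locates a point of an interval (in Step 2, the last one) at which $d_i$ is below a given level.

For tabulated integer costs, a binary tree of interval minima answers either request in logarithmic time, after linear preprocessing. For integer variables and polynomial costs of fixed degree with rational coefficients, bisection on the monotone pieces of $d_i$ suffices. The whole method then runs in time polynomial in the length of the input.

For costs available only through point evaluations, these searches may be expensive. *Our bounds concern coordination and do not bound this local work.*

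**Example 4.1.** The test in Step 3 cannot be omitted. Let $n=2$, $b=u_1=u_2=1$, and

$$f_1(x_1)=x_1^2,\qquad f_2(x_2)=1.1x_2-x_2^2/2.$$

The only Kuhn–Tucker point is $(0.1,0.9)$. No price induces it, because $f_2$ is strictly concave.

In the first stage, Rule D gives $\lambda=1/4$ and $s=(1/8,0)$. Committing $s$ would cut off the solution. However, $d_2(7/8)=0.225<\lambda$, so case (b) applies. With $t=7/8$, it commits $y=(0,7/8)$.

**Example 4.2.** Consider the following problem, which has the form (1) after a translation:

$$\text{minimize}\quad(x_1^2+x_1^4)-x_2^2,\qquad\text{subject to}\quad x_1+x_2=0,\quad|x_i|\le1.$$

The minimum at the origin is degenerate. The basic proximal iteration of Ref. 7, with fixed $c$ and a feasible start other than the origin, generates points $(t_k,-t_k)$ with

$$t_k=t_{k+1}+2ct_{k+1}^3.$$

Hence $|t_k|\sim(4ck)^{-1/2}$, and about $1/(4c\epsilon^2)$ iterations are needed to reach $|t_k|\le\epsilon$. By Proposition 2.1, at most $8\ln(2/\epsilon)+1$ stages of Rule D suffice.

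**Scope.** The method gives no bound on the cost of its answer relative to the global minimum, whose computation is NP-hard even for quadratic costs (Ref. 15). In the smooth case, the limit satisfies necessary conditions and is not asserted to be a local minimum. Proposition 2.5 concerns deterministic methods and integer exchanges. We do not know whether approximate Kuhn–Tucker points of smooth problems with two coupling constraints can be found with polylogarithmic communication.

## 5. Appendix: A Lower Bound for Two Resources

Let $\Phi$ be a monotone Boolean function. Suppose that one party holds $\alpha$ with $\Phi(\alpha)=1$, and another holds $\beta$ with $\Phi(\beta)=0$. They must find an index $l$ with $\alpha_l=1$ and $\beta_l=0$. We use two known results.

- The number of bits needed by a deterministic protocol for this task equals the least depth of a monotone circuit of fan-in two for $\Phi$ (Karchmer and Wigderson, Ref. 21).
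- There is a $\gamma_0>0$ such that, for infinitely many $K$, some function has a monotone circuit of size $K$ but no monotone circuit of depth less than $K^{\gamma_0}$ (Raz and McKenzie, Ref. 22).

The interpretation of this task as local search is due to Razborov (Ref. 23). The use of penalties by which either party can disable a location follows Ref. 17.

**Proof of Proposition 2.5.** Take one of the circuits just described. Its *elements* are its gates, including the inputs, and its wires. Changing $K$ by a constant factor, we may number the elements $1,\ldots,K$ in topological order, with $K\ge2$.

Subsystem 1 *accepts* the elements whose value at $\alpha$ is 1. Subsystem 2 accepts those whose value at $\beta$ is 0. Both accept the output gate, whose number we denote by $a_0$.

Give each element other than an input a *successor* with a smaller number:

- For a wire, it is the gate from which the wire leaves.
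- For an OR gate, subsystem 1 chooses an incoming wire, one that it accepts if possible.
- For an AND gate, subsystem 2 does the same.

If both subsystems accept an element, then both accept its successor.

Identify an allocation with the cell $x_1=(p,q)\in\{0,\ldots,M\}^2$, where $M=7K$. Within the rectangle $1\le p\le M$, $2\le q\le M-2$, represent element $a$ by the segment

$$q-p=4a\quad\text{if it is a gate},\qquad p+q=4(K+a)+1\quad\text{if it is a wire}.$$

These segments have no cell in common, since $p+q$ is even for gates and odd for wires.

For a gate $a$ and a wire $\bar a$, the cell $(2(K+\bar a-a),\,2(K+\bar a+a))$ lies on the segment of $a$, and its right neighbor lies on the segment of $\bar a$. Hence every element $a$ with a successor has an *exit cell* adjacent to the segment of the successor. Let $p_a$ be the first coordinate of this cell. For an input, put $p_a=0$.

Call a cell *free* if it lies on no segment. Every cell with $p\ge1$ has a free neighbor in column $p-1$. Indeed, among three vertically consecutive cells, at most one belongs to a gate and at most one to a wire. Also, the top and bottom rows are free.

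Put $A=(K+1)(M+1)$ and $q_0=4a_0+1$. Give a free cell the total cost

$$A+2p+|q-q_0|.$$

Give a cell on the segment of $a$ the total cost

$$a(M+1)+|p-p_a|+(A+3M+1)\,\pi_a,$$

where $\pi_a$ is the number of subsystems that do not accept $a$. Each subsystem knows its own contribution to $\pi_a$, and $p_a$ is known to at least one of them. Thus the total cost has the form $f_1+f_2$, where $f_1$ depends only on $\alpha$ and $f_2$ only on $\beta$. Both have integer values of size $O(M^2)$.

We now locate the local minima.

- A free cell with $p\ge1$ has a cheaper free neighbor in column $p-1$.
- Column 0 is free, and its cost decreases toward $(0,q_0)$. That cell is adjacent to $(1,q_0)$, which lies on the segment of the output gate and costs less than $A$.
- A segment cell with $\pi_a\ge1$ costs more than every free cell, and it has a free neighbor.
- A segment cell with $\pi_a=0$, where $a$ is not an input, has a cheaper neighbor toward the exit. If it is the exit, it has a cheaper neighbor on the segment of the successor.

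Every local minimum therefore lies on the segment of an input accepted by both subsystems. It identifies an index $l$ with $\alpha_l=1$ and $\beta_l=0$.

The two subsystems can simulate a deterministic coordinator by exchanging their replies. The two cited results now give the lower bound, for any $\gamma\in(0,\gamma_0)$ and all sufficiently large $M$ in the family. □
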